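# When Shrinkage Priors Give Valid Inference for Multiple Treatments with Unobserved Confounding

Claude

*Autonomous unpublished manuscript*

## Abstract

When several treatments share unobserved confounders, their effects are only partially identified. A horseshoe prior is a popular way to express the belief that some unknown treatments have no effect. We determine exactly when the resulting credible intervals are valid in the linear factor confounding model. Call a set of treatments a *bias pattern* if it is the support of a possible vector of confounding biases. Credible intervals of all sufficiently high levels are uniformly valid asymptotic confidence intervals if and only if, in every bias pattern, the null treatments either make up at least half or exceed an explicit number determined by the prior. If this condition fails, there are nonzero effects whose posterior converges to zero. The criterion needs neither generic loadings nor a minimum effect size, and it tolerates nulls that are only approximate. It follows from an explicit description of the identifying assumption that the prior imposes. For generic loadings, the regularized horseshoe with its usual scaling gives valid intervals of length $O_P(n^{-1/2})$ at every sparsity level that guarantees identification.

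## 1 Introduction

Dependence among several treatments limits the bias that shared confounders can cause, but does not determine it. Zheng, D'Amour and Franks (2021b) study Bayesian inference in this setting and ask which conclusions come from the prior. They use the regularized horseshoe both to express sparsity and to soften a negative control assumption that their data reject. In their examples the posterior can occupy a small part of the partial identification region, sometimes near the truth and sometimes not.

This leaves a basic question open: what must be true of the effects for such a posterior to be right? Standard theory says that the posterior approaches the prior conditioned on the identification region. That description breaks down at sparse effects, where the prior density need not be integrable along the region. Coverage on average over the prior does not help either, because sparse effects have prior probability zero.

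We answer the question with a necessary and sufficient condition. It involves only the linear dependencies among the factor loadings and one integer computed from the prior.

**Related Work.** Moon and Schorfheide (2012) and Gustafson (2014) describe posterior limits under partial identification. Miao et al. (2020) show, under a completeness condition, that effects are identified if at most $(c-m)/2$ of $c$ confounded treatments are active, where $m$ is the number of confounders. For the related problem of invalid instruments, Guo (2023) and Mei, Fan and Guo (2026) construct frequentist intervals that are robust to selection errors. Berzuini et al. (2016) use a horseshoe prior for that problem and assess coverage by simulation.

The closest coverage theory is that of van der Pas, Szabó and van der Vaart (2017), who study enlarged horseshoe credible sets in the identified normal means model with growing dimension. Our condition on approximate nulls is in the spirit of the excessive-bias restriction they use. We know of no earlier characterization of uniform coverage for these priors in a partially identified model.

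Several ingredients have precedents.

- The exponent $\kappa_s$ below comes from the power counting used for Student-$t$ regression by Fernández and Steel (1999) and Gagnon and Hayashi (2023), who study propriety and outlier rejection.
- Nagano and Hukushima (2022) study sparse recovery with the horseshoe by the replica method.
- The "at least half" part of our criterion is a non-strict $\ell_0$ null space property (Gribonval and Nielsen, 2003).
- Lemma 3 orders coordinates and picks a greedy basis, as in the sector decomposition of Hepp (1966).

**Contributions.** We give 1) an exact criterion for uniform coverage when the negative controls are unknown, 2) the resulting sharp sparsity thresholds, with bounds on interval length, and 3) an explicit assumption whose identification region the credible intervals reproduce, up to constants.

## 2 Problem Setting

### 2.1 Multiple Treatments and Partial Identification

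We observe $n$ independent copies of a treatment vector $T\in\mathbb R^k$ and an outcome $Y$, where

$$U\sim N_m(0,I),\qquad T\mid U\sim N_k(BU,\sigma^2_{t|u}I),\qquad Y\mid T,U\sim N(\beta'T+\gamma'U,\sigma^2_{y|t,u}).$$

The confounder $U$ is unobserved, $m<k$ is known, and the unknown matrix $B$ has rank $m$. We fix the rotation of $U$ in the usual way: after relabeling the treatments, the leading $m\times m$ block of $B$ is lower triangular with positive diagonal. The effect of treatment $t_1$ relative to $t_2$ is $\ell'\beta$, where $\ell=t_1-t_2$. We call the contrast *confounded* if $B'\ell\ne0$.

We use the transparent parameterization of Zheng, D'Amour and Franks (2021a,b). Write $\sigma^2_{y|t}=\operatorname{Var}(Y\mid T)$ and $\Sigma_{u|t}=\operatorname{Var}(U\mid T)$, and put

$$\psi=(B,\sigma^2_{t|u},\sigma^2_{y|t}),\qquad v=\Sigma_{u|t}^{1/2}\gamma/\sigma_{y|t}.$$

Then $\|v\|^2=R^2_{Y\sim U|T}$ is the fraction of residual outcome variance due to confounders, and $v$ ranges over the open unit ball $\mathbb B\subset\mathbb R^m$. The regression coefficient of $Y$ on $T$ is

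$$\check\beta=\beta+A(\psi)v,\qquad A(\psi)=\sigma_{y|t}B(B'B+\sigma^2_{t|u}I)^{-1}\Sigma_{u|t}^{-1/2}.$$

The law of the data depends only on $\phi=(\check\beta,\psi)$.

Fix a true value $\psi_0$, unknown to the analyst. From now on $A$ and $B$ denote the true matrices, which have the same column space. For fixed $H>0$ and $0<\bar v<1$, our results are uniform over

$$\Theta=\{\theta_0=(\beta_0,\psi_0,v_0):\ \|\beta_0\|\le H,\ \|v_0\|\le\bar v\}.$$

Put $\beta(v)=\beta_0-A(v-v_0)$. The partial identification region is $\mathcal I=\{\beta(v):v\in\mathbb B\}$, and its affine hull is $\mathcal A=\beta_0+\operatorname{col}(B)$.

### 2.2 Prior Specifications

The analyst shrinks the effects of a set $\mathcal C$ of $c$ *candidates*. These may be all treatments or only the suspected negative controls. We assume that no row of $B_{\mathcal C}$ is zero, and write $r=\operatorname{rank}B_{\mathcal C}$. Throughout, $\epsilon=n^{-1/2}$.

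For $\alpha>0$, let

$$g(x)=(1+|x|)^{-1-\alpha},\qquad \bar g(x)=g(x)\{1+\log_+(1/|x|)\}.$$

The following assumption says that, up to constants, the candidate effects share a random scale $\tau$, have polynomial tails, and have at most a logarithmic pole.

**Assumption P.** The prior is proper, with density $\pi_n$. Uniformly in $n$, in $v\in\mathbb B$, and in $(\beta,\psi)$ on compact sets,

$$\int\prod_{j\in\mathcal C}\frac{g(\beta_j/\tau)}{\tau}\,\nu_n(d\tau)\ \lesssim\ \frac{\pi_n(\beta,\psi,v)}{Z_n}\ \lesssim\ \int\prod_{j\in\mathcal C}\frac{\bar g(\beta_j/\tau)}{\tau}\,\nu_n(d\tau).$$

Here $Z_n>0$ and $1/Z_n$ grows at most polynomially. For some $a\in\mathbb R$, the measure $\nu_n$ on $(0,1]$ has density $\tau^{a-1}$ on $[\epsilon,1]$ and mass $O(\epsilon^a)$ on $(0,\epsilon)$.

Define

$$\kappa_s=c-r-a-(1+\alpha)s,\qquad s^*=\Big\lfloor\frac{c-r-a}{1+\alpha}\Big\rfloor.$$

Thus $s^*$ is the largest integer $s$ with $\kappa_s\ge0$. We assume $0\le s^*<c$, which holds in the examples below whenever $c>r$.

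**Proposition 1.** *Suppose the remaining parameters are independent of $\beta_{\mathcal C}$, with a fixed proper density that is locally bounded above and below, uniformly in $v\in\mathbb B$. Then the following priors satisfy Assumption P. The slab variance of the regularized horseshoe may be fixed or inverse gamma.*

| Prior on $\beta_{\mathcal C}$ given $\tau$ | Scale of the half-Cauchy prior on $\tau$ | $(\alpha,a)$ | $s^*$ |
|---|---|---|---|
| Horseshoe or regularized horseshoe | $\tau_0n^{-1/2}$ | $(1,-1)$ | $\lfloor(c-r+1)/2\rfloor$ |
| Horseshoe or regularized horseshoe | $\tau_0$ | $(1,1)$ | $\lfloor(c-r-1)/2\rfloor$ |
| Student $t$, $\alpha$ degrees of freedom | $\tau_0$ | $(\alpha,1)$ | $\lfloor(c-r-1)/(1+\alpha)\rfloor$ |

Proof: Appendix A.5.

We call the first row the *default scaling*, since it has the order recommended by Piironen and Vehtari (2017). A uniform prior on $v$ is allowed. It corresponds to a uniform direction and $R^2_{Y\sim U|T}\sim\mathrm{Beta}(m/2,1)$.

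We write $\Pi_n$ for the posterior and $\mathrm{CI}_\eta(\ell)$ for the equal-tailed credible interval of level $1-\eta$ for $\ell'\beta$.

## 3 Assumptions That Justify the Posterior

### 3.1 Unknown Negative Controls

Let $N\subseteq\mathcal C$ be a set of candidates that truly have no effect. The analyst does not know $N$. We ask whether its existence is enough to make the credible intervals valid, whatever the other effects are.

A **bias pattern** is a nonempty set of the form $D=\{j\in\mathcal C:x_j\neq0\}$ with $x\in\operatorname{col}(B)$. We call $N$ **safe** if

$$|D\cap N|\ \ge\ \min\{\,|D\setminus N|,\ s^*+1\,\}\qquad\text{for every bias pattern }D.\tag{1}$$

To allow approximate nulls, let $q_0(\beta)\ge\dots\ge q_{c-1}(\beta)$ be the ordered values of $|\beta_j|$, $j\in\mathcal C$. Thus $q_s(\beta)=0$ means that $\beta$ is *$s$-sparse*: at most $s$ candidates are active. Put

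$$\rho=\inf_{\beta\in\mathcal A}q_{s^*}(\beta).$$

This quantity is identified. It measures how far the observed distribution is from having an $s^*$-sparse explanation.

**Theorem 1.** *Let Assumption P hold.*

*(a) Suppose $N$ is safe. Fix $L\ge0$ and a confounded contrast $\ell$. There is a constant $K$ such that, for all $n$, all $\eta\in(0,1)$, and all $\theta_0\in\Theta$ with $\|\beta_{0,N}\|_\infty\le L(\epsilon+\rho)$,*

$$P_{\theta_0}\{\ell'\beta_0\notin \mathrm{CI}_\eta(\ell)\}\le K\exp(-\eta^{-1/K}/K)+K\exp(-n^{1/4}/K).\tag{2}$$

*(b) Suppose $N$ is not safe. There is a fixed $\theta_0\in\Theta$, with $\beta_{0,N}=0$, $\beta_{0,\mathcal C\setminus N}\ne0$ and $v_0=0$, under which the posterior of $\beta_{\mathcal C\setminus N}$ converges weakly, in probability, to the point mass at zero. Hence, for some candidate, the credible interval of every fixed level has coverage tending to zero.*

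Proof: Appendix A.3.

The first term of (2) vanishes faster than any power of $\eta$. So there is an $\eta_0>0$ such that, for every $\eta\le\eta_0$, the unmodified credible interval is a uniformly valid asymptotic $1-\eta$ confidence interval. By (b), condition (1) is also necessary for this. In the counterexample there is no confounding at all, yet the posterior attributes every real candidate effect to confounding.

We do not show that $\eta_0\ge0.05$. Some restriction on the level is to be expected, since a posterior that stays spread over the region leaves its edges outside a credible interval of fixed level (Moon and Schorfheide, 2012). Any choice $\eta_n\to0$ gives coverage tending to one.

Part (a) includes effects of every intermediate size, and cases where several equally sparse vectors fit the data. It also allows the controls to be violated by much more than $n^{-1/2}$, provided a fixed fraction of the violation is detectable. This is typical when $s^*<c-r$. In that case $\rho$ is the distance from $\beta_{0,\mathcal C}$ to a finite union of proper subspaces, so a small perturbation of size $\delta$ in a generic direction makes $\rho\gtrsim\delta$.

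### 3.2 Sparsity

Let $d$ be the size of the smallest bias pattern. Assuming $s$-sparsity identifies $\beta_{\mathcal C}$ throughout $\Theta$ exactly when $2s<d$, because otherwise a smallest pattern splits into the supports of two observationally equivalent $s$-sparse vectors. Coverage has its own threshold.

**Corollary 1.1.** *Every set $N$ of size $c-s$ is safe if and only if*

$$s\le\max\{\lfloor d/2\rfloor,\ d-s^*-1\}.\tag{3}$$

*Consequently, credible intervals of high enough level are uniformly valid over $s$-sparse effects, for all confounded contrasts, if and only if (3) holds.*

**Corollary 1.2.** *Suppose $r=m$, $2s<d$ and $\kappa_s>0$, and fix $L\ge0$. For all $\theta_0\in\Theta$ with $q_s(\beta_0)\le L(\epsilon+\rho)$, the bound (2) holds, and for every $M\ge1$,*

$$E_{\theta_0}\Pi_n\big\{\|\beta-\beta_0\|>M\big(\epsilon+q_s(\beta_0)\big)\big\}\le KM^{-1/K}+K\exp(-n^{1/4}/K).$$

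Proof: Appendix A.4.

The intervals in Corollary 1.2 have length $O_P(n^{-1/2}+q_s(\beta_0))$. They widen by themselves when the nulls are inexact, without knowledge of $s$ or of the size of the violation.

Suppose the loadings are *generic*, meaning that $c>m$ and any $m$ rows of $B_{\mathcal C}$ are independent. Then $d=c-m+1$, and the horseshoe behaves as follows.

| Scaling | Uniform validity holds exactly when | Length is $O_P(n^{-1/2})$ when |
|---|---|---|
| Default | $2s\le c-m+1$ | $2s\le c-m$ |
| Fixed | $2s\le c-m+2$ | $2s\le c-m-2$ |

Under the default scaling, the intervals are therefore valid and of parametric length on the whole identification class of Miao et al. (2020). No procedure can achieve both at a larger sparsity level. The elicited constant $\tau_0$ does not enter any threshold.

### 3.3 The Assumption Implicit in the Prior

These results follow from a more general description of the posterior, which needs no null treatments. For $n\ge4$, define

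$$G_\tau(\beta)=\tau^{a+r-c}\prod_{j\in\mathcal C}g(\beta_j/\tau),\qquad W(\beta)=\int_\epsilon^1G_\tau(\beta)\,\frac{d\tau}{\tau}.$$

The score $W$ resembles the prior density, with two changes. Scales below the sampling error are removed, and each scale is weighted by $\tau^r$, the order of the volume it occupies along the identification region. For a fixed vector with exactly $s$ active candidates, $G_\tau\asymp\tau^{-\kappa_s}$.

Let $W^*=\sup_{\mathcal A}W$, and for $L\ge1$ let

$$\mathcal P_L=\{\beta\in\mathcal I:\ W(\beta)\ge W^*/L\}.$$

This is the identification region under the assumption that no confounding bias can raise the score of the true effects by more than a factor $L$.

**Theorem 2.** *Let Assumption P hold, and fix a confounded contrast $\ell$. There is a constant $K$ such that, for all $n\ge4$, $\eta\in(0,1)$, $M\ge L\ge1$, and $\theta_0\in\Theta$ with $\beta_0\in\mathcal P_L$,*

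$$P_{\theta_0}\{\ell'\beta_0\notin\mathrm{CI}_\eta(\ell)\}\le K\exp\{-(L\eta)^{-1/K}/K\}+K\exp(-n^{1/4}/K),\tag{4}$$

$$E_{\theta_0}\Pi_n\{\operatorname{dist}(\beta,\mathcal P_M)>M\epsilon\}\le KLM^{-1/K}+K\exp(-n^{1/4}/K).\tag{5}$$

Proof: Appendix A.2.

By (4), the intervals cover each point of $\mathcal P_L$ that comes from a parameter in $\Theta$. By (5), when such a point exists, they extend beyond the range of $\ell'\beta$ on a larger set $\mathcal P_M$ only by sampling error. All points of $\mathcal P_M$ generate the same data, so any $1-\eta$ confidence interval valid at those points contains any two given ones with probability at least $1-2\eta$. Up to the change from $L$ to $M$, the credible intervals are as short as their validity allows.

## 4 Worked Demonstration

**Two blocks of five.** The simulation design of Zheng, D'Amour and Franks (2021b) has ten treatments and two confounders, with two blocks of five treatments loading in orthogonal directions. The bias patterns are the two blocks and their union. For either scaling of the horseshoe, $N$ is safe exactly when it contains at least three treatments from each block. Three active treatments can therefore defeat the prior, although five are tolerated with generic loadings.

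**Too few controls to identify.** A safe set must meet every bias pattern, which forces $\operatorname{rank}B_N=r$. So the horseshoe is never uniformly valid when the true controls only partially identify the candidate effects.

This failure does not need a coincidence among effect sizes. Let seven null treatments load only on the first confounder. Let three treatments load equally on the second alone, with small effects $(\delta,2\delta,3\delta)$, where $\delta>0$. Place the horseshoe on all ten. The sparsest observationally equivalent vectors have two active treatments, and $s^*\ge3$. By Lemma 5, applied at one of those vectors, the posterior of the three effects concentrates on

$$(0,\delta,2\delta),\qquad(-\delta,0,\delta),\qquad(-2\delta,-\delta,0).$$

All three credible intervals miss with probability tending to one, at every fixed level. The same happens for any three small, distinct, positive effects.

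**The mouse obesity design.** The same authors analyze 37 genes with three confounders. Assume generic loadings, the default scaling, and a prior on $v$ as in Proposition 1. A horseshoe on all genes is then uniformly valid for up to 17 active genes, and not for 18. A horseshoe on only the 20 suspected controls tolerates up to 9 invalid controls, and not 10.

## 5 Conclusion

In this partially identified model, a shrinkage prior acts as an identifying assumption that can be written down. Condition (1) says exactly which sets of negative controls guarantee that assumption. An analyst can thus report what must be believed for the intervals to be valid.

The results have limits. The numbers of treatments and confounders are fixed, and the outcome model is linear and Gaussian. The constants, including $\eta_0$, depend on the dimension and the loadings, and may be poor for large $c$ or nearly dependent rows. Assumption P excludes point masses, local priors with polynomial poles, and the uniform prior on $R^2_{Y\sim U|T}$ when $m\neq2$. Finding the required credibility level as $c$ grows remains open.

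## A Proofs of Theoretical Results

Constants, written $K$ or hidden in $\lesssim$, depend only on $\Theta$, the prior and $\ell$. In A.3 and A.4 they may also depend on $L$, and in Lemma 5 on the fixed parameter. Put $p=c(2+\alpha)$.

We use three elementary facts. First, $g$ and $\bar g$ decrease in $|x|$, and for $\lambda\ge1$,

$$g(x/\lambda)\le\lambda^{1+\alpha}g(x),\qquad \bar g(x/\lambda)\le\lambda^{2+\alpha}\bar g(x).\tag{6}$$

Second, for $\lambda\ge1$,

$$q_i(\beta)\le\lambda\{q_i(\tilde\beta)+\tau\}\ \text{ for all }i\quad\Longrightarrow\quad G_\tau(\tilde\beta)\lesssim\lambda^pG_\tau(\beta).\tag{7}$$

This applies in particular if $\|\beta_{\mathcal C}-\tilde\beta_{\mathcal C}\|_\infty\le\lambda\tau$. Third, since $g(x/\tau)$ increases in $\tau$ and $\beta_0$ is bounded,

$$G_\tau(\beta)\lesssim\int_\tau^{2\tau}G_u(\beta)\frac{du}u,\qquad W(\beta_0)\gtrsim1.\tag{8}$$

Let $S$ be the sample second moment matrix of $(T,Y)$, let $\Sigma(\phi)$ be the model covariance, and put

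$$\xi=1+\sqrt n\,\|S-\Sigma(\phi_0)\|.$$

Bernstein's inequality gives $P_{\theta_0}(\xi>x)\le Ke^{-x/K}$. We work on the event $\{\xi\le n^{1/4}\}$, whose complement accounts for the last term in each stated bound. We also take $n$ larger than a fixed constant, since smaller $n$ are covered by enlarging $K$.

### A.1 Reduction to the identification region

**Lemma 1.** *There are a closed ball $\mathcal U$ of fixed radius about $\phi_0$ and a point $\hat\phi$ with $\|\hat\phi-\phi_0\|\lesssim\xi\epsilon$ such that the log likelihood $l$ satisfies*

$$l(\hat\phi)-l(\phi)\asymp n\|\phi-\hat\phi\|^2\ \text{ on }\mathcal U,\qquad l(\hat\phi)-l(\phi)\gtrsim n\ \text{ off }\mathcal U.$$

*Proof.* The map $\phi\mapsto\Sigma(\phi)$ has a smooth left inverse near $\Sigma(\phi_0)$. Regression gives $\check\beta$ and $\sigma^2_{y|t}$. The mean of the $k-m$ smallest eigenvalues of the treatment block gives $\sigma^2_{t|u}$, and the spectral projection on the other $m$ then gives $BB'$. Cholesky factorization of its leading block determines $B$. Hence the Fisher information is positive definite, and $\Sigma(\phi)$ stays away from $\Sigma(\phi_0)$ when $\phi$ stays away from $\phi_0$.

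Up to an additive constant, $-2l(\phi)/n$ equals $\sum_i(\lambda_i-1-\log\lambda_i)$, where the $\lambda_i$ are the eigenvalues of $\Sigma(\phi)^{-1}S$. Since $\|S-\Sigma(\phi_0)\|\le n^{-1/4}$, this function has Hessian between two positive multiples of the identity on a small ball $\mathcal U$. Its gradient at $\phi_0$ is $O(\xi\epsilon)$. Its minimizer $\hat\phi$ on $\mathcal U$ is therefore interior and has the first two properties.

The function is $o(1)$ at $\hat\phi$. Off $\mathcal U$ it is bounded below by a positive constant, because $\Sigma(\phi)$ is bounded away from $S$ there. Compactness of $\Theta$ makes all constants uniform. ∎

The posterior is proportional to the measure

$$d\mu=\epsilon^{-\dim\phi}Z_n^{-1}e^{l(\phi)-l(\hat\phi)}\pi_n\,d\beta\,d\psi\,dv.$$

Define

$$f(v)=\int_\epsilon^1\tau^{-r}G_\tau(\beta(v))\,\frac{d\tau}\tau,$$

and let $\bar f$ be the same integral with $\bar g$ in place of $g$.

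**Lemma 2.** *We have $\mu(\phi\notin\mathcal U)\lesssim e^{-n/K}$. For measurable $E\subseteq\mathbb B$,*

$$\mu\{v\in E,\ \|\beta-\beta(v)\|\le K\xi\epsilon\}\gtrsim\xi^{-p}\int_Ef,\tag{9}$$

$$\int_{\{v\in E,\ \phi\in\mathcal U\}}\Big(1+\frac{\|\beta-\beta(v)\|}\epsilon\Big)d\mu\lesssim\xi^{p+1}\int_E\bar f.\tag{10}$$

*Proof.* The first claim follows from Lemma 1, since the prior is proper and $1/Z_n$ grows at most polynomially.

Write $\hat\phi=(\hat b,\hat\psi)$ and $\hat\beta(v)=\hat b-A(\hat\psi)v$. As $A(\cdot)$ is smooth, uniformly in $v$ and for $\phi\in\mathcal U$,

$$\|\hat\beta(v)-\beta(v)\|\lesssim\xi\epsilon,\qquad \|\phi-\hat\phi\|\asymp\|\beta-\hat\beta(v)\|+\|\psi-\hat\psi\|.$$

For (9), restrict to $\|\beta-\hat\beta(v)\|\le\epsilon$ and $\|\psi-\hat\psi\|\le\epsilon$. For each $v$ this set has volume $\asymp\epsilon^{\dim\phi}$, and the likelihood ratio is bounded below on it. Assumption P and (7) give $\pi_n/Z_n\gtrsim\xi^{-p}f(v)$ there.

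For (10), put $\tilde\tau=\max(\tau,\epsilon)$. We claim that, for all $x$ and $\tau$,

$$\int e^{-u^2/K}\,\frac1\tau\,\bar g\Big(\frac{x+\epsilon u}\tau\Big)du\lesssim\frac1{\tilde\tau}\,\bar g\Big(\frac{|x|+\epsilon}{\tilde\tau}\Big).\tag{11}$$

Let $z=x+\epsilon u$. Where $|z|\ge\epsilon$, we have

$$\tau^{-1}\bar g(z/\tau)\lesssim\tilde\tau^{-1}\bar g(z/\tilde\tau),\qquad |z|\ge\frac{|x|+\epsilon}{2(1+|u|)},$$

so (6) bounds this part of the integral. Where $|z|<\epsilon$, we have

$$e^{-u^2/K}\lesssim(1+|x|/\epsilon)^{-2-\alpha},\qquad \frac1\epsilon\int_{|z|<\epsilon}\frac{\bar g(z/\tau)}\tau\,dz\lesssim\frac{\bar g(\epsilon/\tilde\tau)}{\tilde\tau},$$

and (6) with $\lambda=1+|x|/\epsilon$ completes the proof of (11).

Now substitute $\beta=\hat\beta(v)+\epsilon u$ and $\psi=\hat\psi+\epsilon w$. The likelihood ratio is at most $\exp\{-(\|u\|^2+\|w\|^2)/K\}$. The weight in (10) is $\lesssim\xi(1+\|u\|)$, and the factor $1+\|u\|$ is absorbed by enlarging $K$. Apply the upper bound in Assumption P, and then (11) to each candidate.

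Since $|\beta_j(v)|\lesssim\xi(|\hat\beta_j(v)|+\epsilon)$, replacing $|\hat\beta_j(v)|+\epsilon$ by $|\beta_j(v)|$ in the result costs a factor $O(\xi^p)$. Finally, the range $\tau<\epsilon$ has $\nu_n$-mass $O(\epsilon^a)$, so it contributes at most a constant times the part of $\bar f$ from $[\epsilon,2\epsilon]$. ∎

### A.2 Proof of Theorem 2

The main step shows that finitely many points of $\mathcal A$ control the mass of the whole region, at all scales at once.

**Lemma 3.** *Let $\zeta=\alpha/(\alpha+p)$. For $M\ge1$,*

$$\int_{\mathbb B}\bar f\lesssim W^*,\qquad \int_{\{v\in\mathbb B:\ \beta(v)\notin\mathcal P_M\}}\bar f\lesssim M^{-\zeta}W^*.$$

*Proof.* Given $v$, list the candidates in increasing order of $|\beta_j(v)|$, breaking ties by index. Keep a candidate if its row of $B$ is independent of the rows already kept. This gives a set $I$ of size $r$, and partitions $\mathbb B$ into finitely many cells $E_I$. For each $I$, choose $\beta^I\in\mathcal A$ that vanishes on $I$.

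Let $v\in E_I$ and $j\in\mathcal C\setminus I$. Write $B_j=\sum_{i\in I}b_{ji}B_i$. By construction, $b_{ji}\ne0$ only if $|\beta_i(v)|\le|\beta_j(v)|$. Since $\beta(v)-\beta^I\in\operatorname{col}(B)$,

$$\beta_j(v)-\beta^I_j=\sum_{i\in I}b_{ji}\beta_i(v).$$

Therefore

$$|\beta_j^I|\lesssim|\beta_j(v)|,\qquad \|\beta_{\mathcal C}(v)-\beta^I_{\mathcal C}\|_\infty\lesssim\|\beta_I(v)\|_\infty.\tag{12}$$

No row is zero, so the smallest candidate belongs to $I$, and its logarithmic factor bounds all the others. Let $\tilde g(x)=g(x)\{1+\log_+(1/|x|)\}^c$, which is integrable. On $E_I$, (12) and (6) give

$$\bar f(v)\lesssim\int_\epsilon^1G_\tau(\beta^I)\prod_{i\in I}\frac{\tilde g(\beta_i(v)/\tau)}\tau\,\frac{d\tau}\tau.\tag{13}$$

The affine map $v\mapsto\beta_I(v)$ has rank $r$. It thus sends Lebesgue measure on $\mathbb B$ to a measure on $\mathbb R^r$ with bounded density. Integrating (13) gives $\int_{E_I}\bar f\lesssim W(\beta^I)\le W^*$, which proves the first claim.

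For the second, fix $\lambda\ge1$ and split the double integral of (13) over $(v,\tau)$. The part where $\|\beta_I(v)\|_\infty>\lambda\tau$ is $\lesssim\lambda^{-\alpha}W^*$, by the tail of $\tilde g$. On the other part, if $\beta(v)\notin\mathcal P_M$, then (12) and (7) give

$$\int_\tau^1G_u(\beta^I)\frac{du}u\le K\lambda^pW(\beta(v))\le K\lambda^pW^*/M.$$

The values of $\tau$ satisfying the outer inequality form an interval ending at $1$, over which the integral of $G_\tau(\beta^I)/\tau$ is at most $K\lambda^pW^*/M$. So this part is $\lesssim\lambda^pW^*/M$. Take $\lambda=M^{1/(\alpha+p)}$. ∎

*Proof of Theorem 2.* By Lemmas 2 and 3 and (8), the total mass of $\mu$ is $\lesssim\xi^{p+1}W^*$.

Let $e=-A'\ell/\|A'\ell\|$, so that $\ell'\{\beta(v)-\beta_0\}=\|A'\ell\|\,e'(v-v_0)$. Choose $h=K_1\xi\epsilon$ with $K_1$ so large that $e'(v-v_0)>h$ and $\|\beta-\beta(v)\|\le K\xi\epsilon$ together imply $\ell'\beta>\ell'\beta_0$. For large $n$, $h\le(1-\bar v)/3$.

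For $\tau\in[\epsilon,1]$, the set

$$V_\tau=\{y:\ \|y\|\le(1-\bar v)/3,\ \|A_{\mathcal C}y\|_\infty\le\tau\}$$

is symmetric about zero and has volume $\gtrsim\tau^r$. Half of its volume has $e'y>0$. For such $y$, the point $v=v_0+he+y$ lies in $\mathbb B$, and (7) gives $G_\tau(\beta(v))\gtrsim\xi^{-p}G_\tau(\beta_0)$. Integrating over $y$ and $\tau$ and using (9), we obtain

$$\mu(\ell'\beta>\ell'\beta_0)\gtrsim\xi^{-2p}W(\beta_0).\tag{14}$$

The same holds for $-\ell$. Hence each side of the true value has posterior probability $\gtrsim\xi^{-3p-1}/L$. The interval can miss only if one side has probability at most $\eta/2$, which forces $\xi\gtrsim(L\eta)^{-1/(3p+1)}$. The tail bound for $\xi$ gives (4).

If $\operatorname{dist}(\beta,\mathcal P_M)>M\epsilon$, then $\beta(v)\notin\mathcal P_M$ or $\|\beta-\beta(v)\|>M\epsilon$. By Lemmas 2 and 3, this event has $\mu$-mass

$$\lesssim\xi^{p+1}W^*(M^{-\zeta}+M^{-1})+e^{-n/K}.$$

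Divide by the lower bound (14) on the total mass and take expectations. Every moment of $\xi$ is uniformly bounded, so (5) follows. ∎

### A.3 Proof of Theorem 1

We first turn the counting condition (1) into an inequality between effect sizes.

**Lemma 4.** *If $N$ is safe, then for all $\beta\in\mathcal A$ and $0\le i<c$,*

$$q_i(\beta_0)\lesssim q_i(\beta)+q_{s^*}(\beta)+\|\beta_{0,N}\|_\infty.$$

*Proof.* Let $J$ index the $\min(i,s^*)$ candidates with the largest $|\beta_j|$, and put $u=q_{|J|}(\beta)+\|\beta_{0,N}\|_\infty$. The vector $x=\beta-\beta_0$ lies in $\operatorname{col}(B)$ and is bounded by $u$ on $N\setminus J$. Subtract from it the shortest vector of $\operatorname{col}(B)$ that agrees with it on $N\setminus J$. This gives $\tilde x\in\operatorname{col}(B)$ that vanishes on $N\setminus J$, with $\|x-\tilde x\|_\infty\le Ku$.

Let $D$ be the support of $\tilde x$ in $\mathcal C$. Then $|D\cap N|\le|J\cap N|\le s^*$. By (1), or trivially if $D$ is empty,

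$$|D\setminus N|\le|D\cap N|\le|J\cap N|.$$

So $(J\cup D)\setminus N$ has at most $|J|\le i$ elements. Any other candidate either lies in $N$, where $|\beta_{0j}|\le u$, or lies outside $J\cup D$, where $|\beta_{0j}|\le|\beta_j|+|x_j|\le(1+K)u$. ∎

Next, scales below $q_{s^*}(\beta)$ contribute little to $W(\beta)$. For any $\beta$,

$$W(\beta)\lesssim\int_{\tau_1}^1G_\tau(\beta)\frac{d\tau}\tau\qquad\text{if }\ \epsilon\le\tau_1\le\min\{\epsilon+q_{s^*}(\beta),\tfrac12\}.\tag{15}$$

Indeed, let $\epsilon\le\tau\le\tau_1$. Each of the $s^*+1$ largest candidates has $\tau+|\beta_j|\ge(\tau_1+|\beta_j|)/2$, and hence $g(\beta_j/\tau)\lesssim(\tau/\tau_1)^{1+\alpha}g(\beta_j/\tau_1)$. The other factors increase in $\tau$. Thus

$$G_\tau(\beta)\lesssim(\tau/\tau_1)^{-\kappa_{s^*+1}}G_{\tau_1}(\beta).$$

Since $\kappa_{s^*+1}<0$, the integral over $[\epsilon,\tau_1]$ is $\lesssim G_{\tau_1}(\beta)$. Now (8) gives (15).

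*Proof of Theorem 1(a).* Let $\beta\in\mathcal A$. If $\epsilon+q_{s^*}(\beta)\ge1/2$, then (15) and (8) give $W(\beta)\lesssim1\lesssim W(\beta_0)$.

Otherwise put $\tau_1=\epsilon+q_{s^*}(\beta)$, which is at least $\epsilon+\rho$. For $\tau\ge\tau_1$, Lemma 4 gives $q_i(\beta_0)\lesssim q_i(\beta)+\tau$ for all $i$. By (7), $G_\tau(\beta)\lesssim G_\tau(\beta_0)$, and (15) again gives $W(\beta)\lesssim W(\beta_0)$.

Hence $\beta_0\in\mathcal P_K$ for a constant $K$, and (4) implies (2). ∎

**Lemma 5.** *Fix $\theta_0\in\Theta$. Suppose $\beta_0$ has exactly $s\le s^*$ active candidates and no point of $\mathcal A$ has fewer. Then every neighborhood of the set of $s$-sparse points of $\overline{\mathcal I}$ has posterior probability tending to one in probability.*

*Proof.* Let $w_n=\int_\epsilon^1\tau^{-\kappa_s-1}d\tau$. Then $w_n\to\infty$, because $\kappa_s\ge0$, and $W(\beta_0)\asymp w_n$.

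If $s\ge1$, then $\mathcal A$ is disjoint from each of the finitely many coordinate subspaces of $(s-1)$-sparse vectors. Disjoint affine subspaces are a positive distance apart, so $\inf_{\mathcal A}q_{s-1}>0$. Hence $W^*\lesssim w_n$, which also holds trivially for $s=0$. Thus $\beta_0\in\mathcal P_K$ for all $n$.

Outside an open neighborhood of the $s$-sparse points, $q_s$ is bounded away from zero on the compact set $\overline{\mathcal I}$. There, uniformly,

$$W(\beta)\lesssim\int_\epsilon^1\tau^{-\kappa_s+\alpha}\,d\tau=o(w_n).$$

So for each fixed $M$, the set $\mathcal P_M$ eventually lies in the neighborhood. Apply (5), and let $n\to\infty$ and then $M\to\infty$. ∎

*Proof of Theorem 1(b).* Among the bias patterns that violate (1), choose $D$ with $s=|D\cap N|$ smallest. Then $s\le s^*$ and $s<|D\setminus N|$. Let $x=Ay$ have pattern $D$, scaled so that $\|y\|\le\bar v$ and $\|x\|\le H$.

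Let $\beta_0$ vanish on $N$ and equal $x$ elsewhere, and let $v_0=0$. Put $\beta_1=\beta_0-x$. The parameter $(\beta_1,\psi_0,y)$ lies in $\Theta$ and generates the same data as $\theta_0$. The vector $\beta_1$ has exactly $s$ active candidates.

Consider any $s$-sparse $\beta=\beta_0-\tilde x\in\mathcal A$. Let $\tilde D$ be the support of $\tilde x$ in $\mathcal C$, and let $b$ be the number of active candidates of $\beta$ outside $N$. Since $\beta=-\tilde x$ on $N$,

$$|\tilde D\cap N|\le s-b<|D\setminus N|-b\le|\tilde D\setminus N|.$$

Thus $\tilde D$ also violates (1), and minimality gives $|\tilde D\cap N|\ge s$. It follows that $b=0$ and that $\beta$ has exactly $s$ active candidates.

Lemma 5 therefore applies at $\beta_1$, and every point on which the posterior concentrates vanishes on $\mathcal C\setminus N$. But $\beta_{0j}\neq0$ on the nonempty set $D\setminus N$. ∎

### A.4 Proofs of the corollaries

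*Proof of Corollary 1.1.* Condition (3) is equivalent to $d-s\ge\min(s,s^*+1)$. If $|N|=c-s$, every pattern has $|D\cap N|\ge d-s$ and $|D\setminus N|\le s$. So (3) implies (1).

If (3) fails, take a pattern of size $d$, and choose $N$ of size $c-s$ to overlap it as little as possible. Then $|D\cap N|=(d-s)_+$ and $|D\setminus N|=\min(s,d)$, which violates (1). The statement about coverage follows from Theorem 1, as there are finitely many sets $N$. ∎

*Proof of Corollary 1.2.* The $c-s$ smallest candidates of $\beta_0$ form a safe set. Hence (2) holds and $\beta_0\in\mathcal P_K$.

Put $\tau_1=\epsilon+\rho$. Since $s\le s^*$, we have $\rho\le q_s(\beta_0)\le L\tau_1$. If $\tau_1>1/2$, the claim follows from (5) because $\mathcal I$ is bounded. Assume $\tau_1\le1/2$.

As $r=m$, every nonzero $x\in\operatorname{col}(B)$ has at least $d>2s$ active candidates. By compactness of the unit sphere, $\|x\|\lesssim q_{2s}(x)$. So for $\beta\in\mathcal I$,

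$$\Delta:=\|\beta-\beta_0\|\lesssim q_s(\beta)+q_s(\beta_0).$$

Suppose $\Delta/\tau_1$ exceeds a large constant. Then $\Delta\lesssim q_s(\beta)$, and $q_i(\beta_0)\le q_i(\beta)+\Delta\lesssim q_i(\beta)$ for $i<s$. For $\tau\ge\tau_1$, the factors of $G_\tau(\beta_0)$ from its $c-s$ smallest candidates are $\asymp1$. Hence, by (6),

$$G_\tau(\beta)\lesssim g(\Delta/\tau)\,G_\tau(\beta_0)\lesssim g(\Delta/\tau)\,(\tau_1/\tau)^{\kappa_s}\,G_{\tau_1}(\beta_0).$$

Let $\kappa'=\min(\kappa_s/2,1)$, so that $g(\Delta/\tau)\le(\tau/\Delta)^{\kappa'}$. By (15) and (8),

$$W(\beta)\lesssim(\tau_1/\Delta)^{\kappa'}W(\beta_0).$$

Thus $\mathcal P_M$ lies within distance $KM^{1/\kappa'}\tau_1$ of $\beta_0$. The claim follows from (5) after renaming $M$. ∎

### A.5 Proof of Proposition 1

The horseshoe density $h$ satisfies

$$\tfrac12\log(1+4/x^2)<(2\pi^3)^{1/2}h(x)<\log(1+2/x^2)$$

(Carvalho, Polson and Scott, 2010, Theorem 1). Hence $g\lesssim h\lesssim\bar g$ with $\alpha=1$. The Student density is $\asymp g$.

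On $(0,1]$, a half-Cauchy density with fixed scale is $\asymp1$, which gives $a=1$ and $Z_n=1$. With scale $\tau_0\epsilon$ it is $\asymp\epsilon\max(\tau,\epsilon)^{-2}$, which gives $a=-1$ and $Z_n=\epsilon$.

In both cases $P(\tau>1)\lesssim Z_n$. For $\tau>1$ and bounded $x$,

$$\tau^{-1}\bar g(x/\tau)\le1+\log_+(1/|x|)\lesssim\bar g(x).$$

So the contribution of $\tau>1$ is dominated by the part of the upper bound in Assumption P from $\tau\in[1/2,1]$.

For the regularized horseshoe, let $\varsigma^2$ be the slab variance and let $\omega$ be half-Cauchy with scale $\tau$. Given $\omega$ and $\varsigma$, an effect is centered normal with precision $\omega^{-2}+\varsigma^{-2}$. Its density given $\tau$ and $\varsigma$ therefore lies between

$$e^{-x^2/(2\varsigma^2)}\,\tau^{-1}h(x/\tau)\qquad\text{and}\qquad\tau^{-1}h(x/\tau)+\varsigma^{-1}E\,e^{-x^2/(2\omega^2)}.$$

The last expectation is at most $\min(1,\tau/|x|)$. For bounded $x$, this is $\lesssim\tau^{-1}g(x/\tau)$ when $\tau\le1$, and $\lesssim\bar g(x)$ when $\tau>1$. The horseshoe bounds thus carry over whenever $E\varsigma^{-c}<\infty$, which holds for a fixed or inverse gamma slab variance. ∎
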